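\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\argmin}{argmin}

\title{Optimal $\ell_p$ Column Subset Selection from a Trace Bound\\
and a Grid Search PTAS for Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Mahankali and Woodruff that, for $1\le p<2$, one can efficiently select $\widetilde O(k)\log d$ columns of an $n\times d$ matrix whose span is within a factor $\widetilde O(k^{1/p-1/2})$ of the best rank-$k$ entrywise $\ell_p$ error. We give a one-page proof whose only tools are the trace of an orthogonal projection, the comparison of the $\ell_p$ and $\ell_2$ norms, and Markov's inequality. It also removes every $\log k$ factor: for all $1\le p<\infty$, their algorithm achieves an $O(k^{|1/p-1/2|})$-approximation with $O(k\log d)$ columns.

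We then give a short proof of their second theorem, a $(1+\eps)$-approximation of rank $3k$ in time $2^{\poly(k/\eps)}+\poly(nd)$ for $1\le p<2$. A grid search on each column replaces the linear program and its randomized rounding, and a union bound replaces the embedding theorems.
\end{abstract}

\section{Introduction}

Approximating a matrix by one of small rank is a basic way to compress data. When the data contain outliers, it is natural to measure the error in the entrywise norm $\|M\|_p=(\sum_{i,j}|M_{ij}|^p)^{1/p}$ for some $p<2$. For $A\in\R^{n\times d}$ and an integer $k\ge1$, the benchmark is then
$$\OPT=\min_{\operatorname{rank}L\le k}\|A-L\|_p .$$

In \emph{column subset selection}, the approximation must be spanned by a few columns of $A$. Song, Woodruff and Zhong \cite{SWZ17} showed that for $p=1$ some $O(k\log k)$ columns give an $O(\sqrt{k\log k})$-approximation, and that the exponent $1/2$ cannot be improved. Chierichetti et al.\ \cite{CGK17} introduced a polynomial time algorithm based on uniform sampling, which was refined in \cite{DWZ19,SWZ19}. Mahankali and Woodruff \cite{MW21} proved that uniform sampling attains the optimal exponent $1/p-1/2$ for every $1\le p<2$.

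Their proof applies the existence theorem of \cite{SWZ17} to the sampled columns. That theorem rests on Lewis weight sampling \cite{CP15}, and thus on embeddings of subspaces of $\ell_p$ into nearly linear dimension. Later analyses also begin by finding a special subset of the sample. Woodruff and Yasuda \cite{WY23} use Lewis weights for $p>2$. For a class of losses that includes $\ell_1$, they group the columns by error and use coresets for John ellipsoids, which can be replaced by the volumetric spanners of \cite{BMV23}. None of these objects appears in the algorithm.
\begin{center}
\emph{\textbf{Question 1:} Can uniform sampling be analyzed optimally without first constructing a good subset?}
\end{center}

Without the restriction to columns, Ban et al.\ \cite{BBB19} obtained a $(1+\eps)$-approximation for $1\le p<2$ in time $n^{\poly(k/\eps)}$. The second theorem of \cite{MW21} lowers the time to $2^{\poly(k/\eps)}+\poly(nd)$, with output rank $3k$. It uses the one-sided embedding theorem of \cite{BBB19}, and it ties the columns together in an integer program, which is relaxed and randomly rounded.
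\begin{center}
\emph{\textbf{Question 2:} Can this running time be achieved while fitting each column separately?}
\end{center}

\subsection{Our Results}

We answer both questions positively. No earlier result on low rank approximation is used in the proofs.

\subsubsection{$\ell_p$ Column Subset Selection}

Our main result, Theorem~\ref{thm:css}, is that the sampling algorithm of \cite{MW21} has approximation factor at most $16(2k)^{|1/p-1/2|}$ whenever it samples at least $16k$ columns per round. This implies the main theorem of that paper \cite[Theorem 2.8]{MW21}, and it recovers the bound of \cite{WY23} for $2<p<\infty$. Table~\ref{table:css} compares the bounds. Appendix~\ref{app:lower} gives a short proof that the exponent is optimal for $p<2$.

\begin{table}[ht]
\centering
\begin{tabular}{|c c c c c|}
\hline
Paper & Range & Columns & Approximation Factor & Main Tool\\
\hline
\cite{MW21} & $1\le p<2$ & $O(r\log d)$ & $O(r^{1/p-1/2}\log^{1/p}k)$ & Lewis weights\\
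\cite{MW21} with \cite{WY23} & $1\le p<2$ & $O(r\log d)$ & $O(r^{1/p-1/2})$ & Lewis weights\\
\cite{WY23} with \cite{BMV23} & $p=1$ & $O(k\log^2d)$ & $O(\sqrt k)$ & Volumetric spanners\\
\cite{WY23} & $p>2$ & $O(k\log d)$ & $O(k^{1/2-1/p})$ & Lewis weights\\
\hline
This paper & $1\le p<\infty$ & $O(k\log d)$ & $O(k^{|1/p-1/2|})$ & Trace of a projection\\
\hline
\end{tabular}
\caption{Polynomial time column subset selection. Here $r=O(k\log k)$ for $p=1$, and $r=O(k\log k(\log\log k)^2)$ for $1<p<2$.}
\label{table:css}
\end{table}

\subsubsection{General $\ell_p$ Low Rank Approximation}

For $1\le p<2$ we recover both guarantees of \cite{MW21}: rank $k$ with error $(1+\eps)\OPT+\frac{\eps}{\poly(k)}\|A\|_p$ (Theorem~\ref{thm:additive}), and rank $3k$ with error $(1+\eps)\OPT$ (Theorem~\ref{thm:ptas}). The time is $2^{O(k^2\eps^{-2}\log^2(k/\eps))}+\poly(nd)$, where the exponent in \cite{MW21} has at least $\eps^{-6}$ in place of $\eps^{-2}$. We do not revisit the hardness results of \cite{MW21}, or the additional algorithms in its Appendix~C.

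\subsection{Our Techniques}

\subsubsection{$\ell_p$ Column Subset Selection}

\paragraph{One Redundant Column Is Enough.}
Earlier proofs find a subset of the sample that fits all the other sampled columns. We only show that among any $2k$ columns, \emph{one} is fitted well by the rest. Write these columns as a rank-$k$ matrix plus an error, and multiply by the projection $P$ onto the kernel of the rank-$k$ part. Only the error survives, so each column of $P$ is an approximate linear relation among the $2k$ columns. Since $\tr P\ge k$, the $j$th relation gives the $j$th column an average coefficient of at least $1/2$. It can therefore be solved for that column.

This weak statement strengthens itself. In a set of any size, fewer than $2k$ columns of small error can be far from the span of the others, since we could otherwise apply it to $2k$ of the far columns.

\paragraph{Relation to Earlier Arguments.}
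The other ideas in the proof are known. Treating a fresh column as a random member of an enlarged sample is the approach of \cite{CGK17}. Cohen et al.\ \cite{CLM15} combine this symmetry with a trace bound to estimate leverage scores, and our numbers $1-P_{jj}$ are leverage scores. The row-by-row comparison of $\ell_p$ with $\ell_2$ appears in \cite{SWZ17,MW21}. Setting aside the columns of largest error in each round is due to \cite{SWZ19}, and \cite{WY23} showed that this need not cost a $\log k$ factor.

\subsubsection{General $\ell_p$ Low Rank Approximation}

We keep the outline of \cite{BBB19,MW21}: subtract a crude solution, guess a $p$-stable sketch of the optimal left factor, and fit the columns using medians. We round the sketch itself, as proposed in \cite{MW21}. That paper takes the \emph{right} factor to be well-conditioned. This bounds only the total norm of the coefficients, and the integer program is needed to divide that budget among the columns.

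We normalize the \emph{left} factor, as in the decompositions of \cite{BRW21} and \cite[Theorem 1.13]{WY23}. The coefficients of column $j$ then lie in a known cube of radius $2\|A_j\|_p$, so we can search a grid. The cube also caps the damage when the sketch fails on a column, which is why no embedding theorem is needed.

\subsection{Paper Outline}

Section~\ref{sec:css} proves the column subset selection theorem and can be read on its own. Section~\ref{sec:ptas} gives the approximation scheme. Appendix~\ref{app:lower} contains the lower bound, and Appendix~\ref{app:rank} computes the crude solution used in Section~\ref{sec:ptas}.

\section{Optimal $\ell_p$ Column Subset Selection via a Trace Bound}\label{sec:css}

\subsection{Preliminaries: Notation}

We write $A_j$ for the $j$th column of $A$, and $A_H$ for the submatrix of columns indexed by $H$. Let
$$\dist(j,H)=\min_x\|A_Hx-A_j\|_p .$$
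As in \cite{MW21}, we work with real arithmetic and treat $\ell_p$ regression as a polynomial time subroutine. An approximate solver only multiplies our bounds by its approximation factor.

For the analysis, write $A=L+E$ with $\operatorname{rank}L\le k$ and $\|E\|_p=\OPT$. Put $e_j=\|E_j\|_p$, and number the columns so that $e_1\ge\dots\ge e_d$.

\subsection{The Sampling Algorithm and Its Analysis}

Algorithm~\ref{alg:css} is Algorithm 4 of \cite{MW21}, which follows \cite{CGK17,SWZ19}. We leave the sample size $s$ as a parameter and fix the discarded fraction at one half.

\begin{algorithm}[ht]
\caption{Sample columns, discard the better-fitted half of the others, and repeat.}
\label{alg:css}
\begin{algorithmic}
\Require $A\in\R^{n\times d}$, $p\in[1,\infty)$, a sample size $s$
\State $S\gets\emptyset$, $T\gets[d]$
\While{$|T|>s$}
  \For{each of $\lceil2\log_2d\rceil$ independent trials}
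    \State $H\gets$ a uniformly random $s$-element subset of $T$
    \State $R\gets$ the $\lceil(|T|-s)/2\rceil$ indices $j\in T\setminus H$ with the smallest $\dist(j,H)$
  \EndFor
  \State Keep the pair $(H,R)$ minimizing $\sum_{j\in R}\dist(j,H)^p$
  \State $S\gets S\cup H$, $T\gets T\setminus(H\cup R)$
\EndWhile
\State \Return $S\gets S\cup T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation Factor of Uniform Sampling]\label{thm:css}
Let $1\le p<\infty$ and $s\ge16k$. Algorithm~\ref{alg:css} runs in polynomial time and returns a set $S$ of at most $s(1+\log_2d)$ columns. With probability at least $1-1/d$,
$$\min_X\|A_SX-A\|_p\le16\,(2k)^{|1/p-1/2|}\,\OPT .$$
\end{theorem}

\begin{proof}
Each round at least halves $|T|$, so there are at most $\log_2d$ rounds. This gives the size and the running time. Put $\gamma=(2k)^{|1/p-1/2|}$.

\begin{claim}[One of Any $2k$ Columns Is Redundant]\label{claim:one}
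If $|J|=2k$ and $e_j\le\tau$ for all $j\in J$, then some $j\in J$ has $\dist(j,J\setminus\{j\})\le2\gamma\tau$.
\end{claim}

\begin{proof}
Let $P$ be the orthogonal projection of $\R^J$ onto $\ker L_J$. Then $A_JP=E_JP$. The diagonal entries of $P$ are nonnegative and sum to $\dim\ker L_J\ge k$, so convexity gives $\sum_jP_{jj}^p\ge2k\cdot2^{-p}$.

Let $\rho=\min_{j\in J}\dist(j,J\setminus\{j\})$. Column $j$ of $A_JP$ is $P_{jj}A_j$ plus a combination of the other columns of $A_J$, so its norm is at least $P_{jj}\rho$. Also, $\|xP\|_p\le\gamma\|x\|_p$ for every row vector $x\in\R^J$. Indeed, for $p\le2$ we have $\|xP\|_p\le\gamma\|xP\|_2\le\gamma\|x\|_2\le\gamma\|x\|_p$, and for $p\ge2$ we have $\|xP\|_p\le\|xP\|_2\le\|x\|_2\le\gamma\|x\|_p$. Applying this to the rows of $E_J$,
$$2k\,(\rho/2)^p\le\sum_{j\in J}(P_{jj}\rho)^p\le\|A_JP\|_p^p=\|E_JP\|_p^p\le\gamma^p\|E_J\|_p^p\le2k\,(\gamma\tau)^p .$$
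Hence $\rho\le2\gamma\tau$.
\end{proof}

\begin{claim}[One Trial]\label{claim:trial}
Fix $T$ with $|T|=m>s$, and let $\tau=e_{\lceil m/8\rceil}$. With probability at least $1/2$, a trial has $\dist(j,H)\le2\gamma\tau$ for all $j\in R$.
\end{claim}

\begin{proof}
For $K\subseteq T$, call $j\in K$ \emph{far in $K$} if $\dist(j,K\setminus\{j\})>2\gamma\tau$. Fewer than $2k$ indices with $e_j\le\tau$ are far in $K$. Otherwise, Claim~\ref{claim:one} applied to $2k$ of them would show that one of them is not far.

Draw $H$, then a uniform $j\in T\setminus H$, and put $K=H\cup\{j\}$. The index $j$ is uniform in $T$, and fewer than $m/8$ indices have error above $\tau$. Conditioned on $K$, the index $j$ is uniform in $K$. Therefore
$$\Pr[\dist(j,H)>2\gamma\tau]\le\Pr[e_j>\tau]+\Pr[e_j\le\tau\text{ and $j$ is far in $K$}]\le\frac18+\frac{2k}{s+1}\le\frac14 .$$
By Markov's inequality, with probability at least $1/2$ over $H$, at least half of the indices $j\in T\setminus H$ have $\dist(j,H)\le2\gamma\tau$. In that case all indices in $R$ do.
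\end{proof}

Let $m_t$ and $m_{t+1}$ be the sizes of $T$ before and after round $t$. With probability at least $1-(\log_2d)/d^2\ge1-1/d$, every round contains a trial as in Claim~\ref{claim:trial}. Since $|R|\le m_t-m_{t+1}$, the pair kept in round $t$ then satisfies
$$\sum_{j\in R}\dist(j,H)^p\le(2\gamma)^p(m_t-m_{t+1})\,e_{\lceil m_t/8\rceil}^p\le(2\gamma)^p\sum_{i=m_{t+1}+1}^{m_t}e_{\lceil i/8\rceil}^p .$$
Every index outside $S$ lies in one of the kept sets $R$, and $S$ contains the corresponding $H$. The ranges of $i$ in different rounds are disjoint, so
$$\min_X\|A_SX-A\|_p^p=\sum_{j\notin S}\dist(j,S)^p\le(2\gamma)^p\sum_{i=1}^de_{\lceil i/8\rceil}^p\le8(2\gamma)^p\,\OPT^p .$$
Taking $p$th roots proves the theorem.
\end{proof}

\begin{remark}
The factor does not grow with $s$. Theorem 2.8 of \cite{MW21} follows by taking $s=2r$, with $r\ge8k$ as in Table~\ref{table:css}. Taking $s=16k$ gives $O(k\log d)$ columns.
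\end{remark}

\section{$(1+\eps)$-Approximation with Rank $3k$ via Grid Search}\label{sec:ptas}

\subsection{Preliminaries: Bases and the Median Estimator}

Fix $p\in[1,2)$, and let $0<\eps\le1/2$. We use two standard facts. In the first, existence with $\beta=1$ is Auerbach's lemma, and the algorithm is \cite[Theorem 4]{DDH09}.

\begin{fact}[Well-Conditioned Bases]\label{fact:basis}
Every $m$-dimensional subspace of $\R^n$ has a basis $U\in\R^{n\times m}$ such that
$$\|x\|_\infty\le\|Ux\|_p\le\beta\|x\|_1\quad\text{for all }x\in\R^m,$$
with $\beta=1$. A basis with $\beta=\poly(m)$ can be computed in polynomial time.
\end{fact}

\begin{fact}[$p$-Stable Variables, see \cite{Nol20}]\label{fact:stable}
There is a symmetric random variable $Z$ with a positive continuous density such that $|Z|$ has median $1$ and $\Pr[|Z|>t]=O(1/t)$, and such that $\sum_ix_iZ_i$ is distributed as $\|x\|_pZ$ for independent copies $Z_i$ and every fixed $x$.
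\end{fact}

We use Indyk's median estimator \cite{Ind06}. For odd $r$ and $y\in\R^r$, let $\med(y)$ be the median of $|y_1|,\dots,|y_r|$. Note that $|\med(y)-\med(y')|\le\|y-y'\|_\infty$. Let $S\in\R^{r\times n}$ have independent entries distributed as $Z$. Each of the events $|Z|>1+\eps$ and $|Z|<1-\eps$ has probability $1/2-\Omega(\eps)$. Hoeffding's inequality therefore gives, for each fixed $x$,
\begin{equation}\label{eq:median}
\Pr\Big[\,\big|\med(Sx)-\|x\|_p\big|>\eps\|x\|_p\Big]\le2e^{-\Omega(\eps^2r)} .
\end{equation}

\subsection{The Grid Search Algorithm and Its Analysis}

\begin{algorithm}[ht]
\caption{Guess the sketched left factor and fit each column on a grid. Here $C$ is a large constant.}
\label{alg:grid}
\begin{algorithmic}
\Require $A\in\R^{n\times d}$, $k\le n$, $\eps\in(0,1/2]$, $f\ge1$
\State $\delta\gets\eps/(14kf)$, $G\gets\delta\Z^k\cap[-2,2]^k$
\State $r\gets$ the least odd integer above $Ck\eps^{-2}\log(1/\delta)$
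\State $S\gets$ an $r\times n$ matrix of independent copies of $Z$
\For{every $M\in\delta\Z^{r\times k}$ with entries in $[-Crk,Crk]$}
  \State $V_j\gets\argmin\{\med(Mv-SA_j):v\in\|A_j\|_p\,G\}$ for each $j\in[d]$
  \State $U\gets\argmin_{U'}\|U'V-A\|_p$
\EndFor
\State \Return the product $UV$ with the smallest error
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Rank $k$ with Additive Error]\label{thm:additive}
Algorithm~\ref{alg:grid} runs in time $2^{O(k^2\eps^{-2}\log^2(kf/\eps))}+\poly(nd)$. Its output $\widehat A$ has rank at most $k$, and with probability at least $0.9$,
$$\|\widehat A-A\|_p\le(1+4\eps)\OPT+\frac\eps f\|A\|_p .$$
\end{theorem}

\begin{proof}
There are $O(rk/\delta)^{rk}$ guesses, and $|G|\le(5/\delta)^k$. The time is thus $2^{O(rk\log(1/\delta))}\poly(nd)$, and $xy\le x^2+y^2$ puts this in the stated form.

Let $a_j=\|A_j\|_p$. We have $e_j\le a_j$, since otherwise replacing $L_j$ by zero would improve $L$. Hence $\|L_j\|_p\le2a_j$. Let $U^*$ be a basis with $\beta=1$ for a $k$-dimensional space containing the columns of $L$. Then $L_j=U^*v$ for some $v$ with $\|v\|_\infty\le2a_j$. Rounding $v$ toward zero gives $w_j\in a_jG$ with
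$$\|U^*w_j-A_j\|_p\le e_j+k\delta a_j .$$

Call $j$ \emph{good} if $\med(S(U^*v-A_j))$ lies within a factor $1\pm\eps$ of $\|U^*v-A_j\|_p$ for all $v\in a_jG$, and \emph{bad} otherwise. By \eqref{eq:median} and a union bound over $G$, each $j$ is bad with probability at most $\delta^p/20$. By Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:bad}
\sum_{j\text{ bad}}a_j^p\le\delta^p\|A\|_p^p .
\end{equation}
The columns of $U^*$ have unit norm, so each of the $rk$ entries of $SU^*$ is distributed as $Z$. With probability at least $0.95$, they all lie in $[-Crk,Crk]$. Assume both events, and consider the guess $M$ obtained by rounding $SU^*$ toward zero. For all $v\in a_jG$ we have $\|v\|_1\le2ka_j$, and hence
$$\big|\med(Mv-SA_j)-\med(S(U^*v-A_j))\big|\le2k\delta a_j .$$
For good $j$, comparing the minimizer $V_j$ with $w_j$ gives
$$(1-\eps)\|U^*V_j-A_j\|_p\le(1+\eps)(e_j+k\delta a_j)+4k\delta a_j ,$$
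so $\|U^*V_j-A_j\|_p\le(1+4\eps)e_j+11k\delta a_j$. For bad $j$, we still have $\|U^*V_j-A_j\|_p\le\|V_j\|_1+a_j\le3ka_j$. The triangle inequality in $\ell_p^d$ and \eqref{eq:bad} now give
$$\|U^*V-A\|_p\le(1+4\eps)\OPT+(11+3)k\delta\|A\|_p=(1+4\eps)\OPT+\frac\eps f\|A\|_p .$$
The left factor that the algorithm computes for this $V$ does at least as well as $U^*$.
\end{proof}

\begin{remark}
The time is $2^{\poly(k/\eps)}+\poly(nd)$ for all $f\le2^{\poly(k)}$, which covers both choices of $f$ used in \cite{MW21}. For unrestricted $f$, the intermediate bound in \cite{MW21} has the better dependence: its exponent is linear in $\log f$, and ours is quadratic.
\end{remark}

\begin{theorem}[Rank $3k$ with Relative Error]\label{thm:ptas}
In time $2^{O(k^2\eps^{-2}\log^2(k/\eps))}+\poly(nd)$, one can compute $\widehat A$ of rank at most $3k$ such that $\|\widehat A-A\|_p\le(1+5\eps)\OPT$ with probability at least $0.8$.
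\end{theorem}

\begin{proof}
If $\min(n,d)\le3k$, return $A$. Otherwise, Lemma~\ref{lem:rank} gives $B$ of rank at most $k$ such that, with probability at least $0.9$, $\|A-B\|_p\le f\cdot\OPT$ for a known $f=\poly(k\log d)$. Run Algorithm~\ref{alg:grid} on $A-B$ with rank parameter $2k$, and add $B$ to its output. The matrix $L-B$ has rank at most $2k$ and is at distance $\OPT$ from $A-B$. So with probability at least $0.8$ overall, the error is at most
$$(1+4\eps)\OPT+\frac\eps f\|A-B\|_p\le(1+5\eps)\OPT .$$
With $a=k^2/\eps^2$, the exponent in the running time is $O(a\log^2(a\log d))$. If $\log d\le a^2$, this is $O(a\log^2a)$. Otherwise $a<\sqrt{\log d}$, so the exponent is $O(\log d)$ and the time is polynomial.
\end{proof}

\appendix

\section{A Lower Bound for Column Subset Selection}\label{app:lower}

We use a sign version of the instance in \cite{SWZ17,MW21}. In place of their net arguments, we use near-orthogonality, as in the lower bounds for volumetric spanners in \cite[Theorems 3.8 and 3.10]{BMV23}.

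\begin{theorem}[Optimality of the Exponent]
For $1\le p\le2$ and $d>k$, there is $A\in\R^{(k+d)\times d}$ with $\OPT>0$ such that every $S\subseteq[d]$ with $|S|\le d/2$ satisfies
$$\min_X\|A_SX-A\|_p\ge\frac{\sqrt k}{8\,d^{1-1/p}\sqrt{\ln d}}\;\OPT .$$
In particular, $k\polylog(k)$ columns cannot guarantee a factor better than $k^{1/p-1/2}/\polylog(k)$.
\end{theorem}

\begin{proof}
Put $\mu=2\sqrt{k\ln d}$. By Hoeffding's inequality, the inner product of two random sign vectors in $\R^k$ exceeds $\mu$ in absolute value with probability at most $2/d^2$. So some $G\in\{\pm1\}^{k\times d}$ has $|\langle G_i,G_j\rangle|\le\mu$ for all $i\ne j$. Let $A$ be $G$ stacked on the identity $I_d$. Then $A$ has rank $d$, and zeroing the identity block shows that $\OPT\le d^{1/p}$.

Fix $j\notin S$. Let $y=(G_j,-z)$, where $z_i=\langle G_i,G_j\rangle$ for $i\in S$ and $z_i=0$ otherwise. Then $y$ is orthogonal to the columns of $A_S$, and $\langle y,A_j\rangle=k$. With $1/p+1/q=1$, we have $\|y\|_q\le\sqrt k+d^{1/q}\mu\le2d^{1/q}\mu$. H\"older's inequality gives $\dist(j,S)\ge k/(2d^{1/q}\mu)$. Summing $p$th powers over the at least $d/2$ indices outside $S$ proves the bound.
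\end{proof}

\section{A Crude Approximation of Rank $k$}\label{app:rank}

A guarantee of the following kind was first obtained in \cite{SWZ17}. For completeness we derive it from Theorem~\ref{thm:css}, reducing the rank with well-conditioned bases in the spirit of \cite{CGK17}.

\begin{lemma}[Initialization]\label{lem:rank}
For $1\le p<2$ and $d\ge2$, one can compute in polynomial time a matrix $B$ of rank at most $k$ such that $\|A-B\|_p\le\poly(k\log d)\,\OPT$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:css} with $s=16k$ gives $N=A_SX$ of rank $m=O(k\log d)$ with $\|A-N\|_p=O(\sqrt k)\,\OPT$. The failure probability is at most $1/16$, since $N=A$ when $d\le16k$. If $m\le k$, return $N$. Otherwise, write $N=UWV^T$, where $U$ and $V$ are the computable bases of Fact~\ref{fact:basis} for the column and row spaces of $N$. Return $B=UW_kV^T$, where $W_k$ is the rank-$k$ truncated SVD of $W\in\R^{m\times m}$.

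The functionals $Ux\mapsto x_i$ and $Vx\mapsto x_i$ have norm at most $1$. Extending them by Hahn--Banach gives matrices $Y,Z$ with $Y^TU=Z^TV=I_m$, whose columns have $\ell_q$ norm at most $1$, where $1/p+1/q=1$. By H\"older's inequality, each entry of $W-Y^TLZ=Y^T(N-L)Z$ has absolute value at most $\|N-L\|_p$. Since $Y^TLZ$ has rank at most $k$, it follows that $\|W-W_k\|_F\le m\|N-L\|_p$. The columns of $U$ and $V$ have $\ell_p$ norm at most $\beta=\poly(m)$, so
$$\|N-B\|_p\le\beta^2\sum_{i,j}|(W-W_k)_{ij}|\le\beta^2m^2\|N-L\|_p\le\beta^2m^2\big(\|A-N\|_p+\OPT\big).$$
Adding $\|A-N\|_p$ proves the lemma.
\end{proof}

\end{document}
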